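# Succinct Plans and LTL Models Under a Binary Size Bound: Conditional Completeness for EXPSPACE and Alternating Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether a planning instance or an LTL formula has a solution described by a circuit of size at most $k$, with $k$ in binary. Liberatore proved these problems PSPACE-hard and left their complexity open. Assume that some language in PSPACE requires exponential-size nondeterministic circuits. We prove that the problem is then EXPSPACE-complete for plans in the time/action representation, when plans may revisit states. For LTL models in the time/state representation it is complete for exponential time with polynomially many alternations. Under the same assumption, all nearly smallest descriptions may describe solutions of doubly exponential length.

Some such assumption is necessary: EXPSPACE-hardness implies an exponential lower bound for PSPACE against deterministic circuits, at infinitely many lengths. We also prove that the planning problem is outside PSPACE unless the polynomial hierarchy collapses. Two results are unconditional. The planning problem is PSPACE-complete under randomized reductions when the state space is listed explicitly, and the LTL problem is NEXP-complete in the next state representation.

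# 1 Introduction

A plan, or a model of a temporal formula, can be too long to store and still have a short description. A general form of description is a circuit that receives a time point and returns the action or state at that time. Liberatore [Lib05] asked how hard it is to decide whether a solution with a description of size at most $k$ exists. He settled the question for $k$ in unary. For $k$ in binary he proved PSPACE-hardness, and left open whether exponential time suffices.

There is an apparent upper bound. A solvable planning instance has a plan of exponential length, and a satisfiable LTL formula has a model with an exponential initial part and period [SC85]. One could therefore guess a circuit, expand it, and check the result in NEXP.

This argument confuses a short solution with a solution that has a short description. Consider a corridor of $2^n$ cells and two actions, 0 and 1. In each cell one action moves forward and the other does nothing; at the exit neither has any effect. Compare two plans.

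**Shortest plan:** the list of the right actions, which can be as irregular as the corridor.

**Simplest plan:** repeat 01 for $2^n$ times.

The second plan revisits states, but has a tiny circuit. We show that this effect can go much further. A circuit of exponential size can count to a doubly exponential number, and there are instances where every small description has to do so. This puts the problem in classes believed to be far above NEXP.

The main results use the following hypothesis. Hypotheses of this kind are standard in the derandomization of Arthur–Merlin games [MV05].

**Hypothesis H.** *There are a language $f\in\mathrm{PSPACE}$ and an $\varepsilon>0$ such that, for all large $m$, no nondeterministic circuit of size $2^{m^\varepsilon}$ accepts exactly the strings of length $m$ in $f$.*

The table shows three problems that have the same complexity in unary notation, and where they fall in binary notation. AEXP(poly) is exponential time with polynomially many alternations, and lies between NEXP and EXPSPACE.

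| Problem | Unary $k$ [Lib05] | Binary $k$ |
|---|---|---|
| Plans, time/action, states may repeat | PSPACE-complete | EXPSPACE-complete under H (Theorem 3) |
| LTL, time/state | PSPACE-complete | AEXP(poly)-complete under H (Theorem 7) |
| LTL, next state | PSPACE-complete | NEXP-complete (Theorem 8) |

For the planning problem, which we call PLAN, Theorems 4 and 5 give the unconditional implications

$$\mathrm{PSPACE}\subseteq \mathrm{P/poly}\ \Longrightarrow\ \mathrm{PLAN}\in\mathrm{PSPACE}\ \Longrightarrow\ \mathrm{PSPACE}\subseteq \mathrm{NP/poly}.$$

Theorem 4 also shows that EXPSPACE-hardness cannot be proved without proving an exponential circuit lower bound for PSPACE. No hypothesis is needed when the states are listed explicitly. A shortest plan is then found by breadth-first search, but even approximating the size of the most succinct plan is PSPACE-hard under randomized reductions (Theorem 6).

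We use the ordinary notion of plan, in which states may be revisited. Liberatore allows repeated states in LTL models, but supposes that plans have none. Under that restriction the planning problem is in NEXP, by the argument above. Our results show that, under H, the restriction is not harmless. The problems for QBF models and for the next state and next action representations of plans are also in NEXP, and we do not study them.

The idea of the proofs is that a size bound can play the role of incomplete information. The instance is deterministic and completely known. However, it can compute values that no small circuit can predict, and use them to decide which part of the solution to inspect. Figure 1 gives the steps.

---

**Enumerate:** express the problem to be reduced by a doubly exponential sequence of rows that has a small circuit and is specified by exponentially many clauses.

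**Hide:** construct a function $\sigma$, computable in polynomial space, such that no small nondeterministic circuit can rule out even one value of $\sigma(z)$ for every $z$.

**Repeat:** require one copy of the sequence for each $z$, and check only clause $\sigma(z)$ in that copy. A succinct solution must then contain a fully correct copy.

**Encode:** let a planning instance, or an LTL formula, perform the checks without the secret appearing in the solution.

---

Figure 1: The structure of the reductions.

Several ingredients come from earlier work. Checking a computation at one hidden position is how Rintanen [Rin04] proves hardness for planning with incomplete information, whose conformant case is EXPSPACE-complete [HJ99]. There the plan may spell out the configurations of a machine. Here it cannot, since that sequence need not be succinct, and we use the bottleneck computations of Cai and Furst [CF91] instead. The analysis of $\sigma$ adapts the list-decoding arguments of Sivakumar [Siv99] and of Sudan, Trevisan and Vadhan [STV01]. Random tables are used to force circuit size in hardness proofs for circuit minimization [ILO20, Hir22], where hardness is also known to imply lower bounds [KC00].

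The question of binary bounds was also raised for Markov decision processes [Lib04]. Bäckström and Jonsson [BJ12] prove limits on compact plan representations, and Fearnley, Peled and Schewe [FPS12] relate succinct reactive systems to collapses of complexity classes. These two works concern whether small descriptions always exist. We know of no published improvement on PSPACE-hardness for the three problems in the table.

# 2 Preliminaries

## 2.1 Planning and LTL

A POLYPLAN instance [Lib05] has a set of Boolean variables, an initial state, a goal state, and a list of actions. Each action is a circuit from states to states. A plan is any sequence of actions that takes the initial state to the goal state.

LTL formulae are built from variables, Boolean connectives, and the operators $\mathbf X,\mathbf F,\mathbf G,\mathbf U$. The formula $\alpha\,\mathbf U\,\beta$ holds at position $i$ if $\beta$ holds at some $j\ge i$ and $\alpha$ holds at $i,\dots,j-1$. A state is an assignment to the variables. We consider models made of a finite initial part followed by a period that repeats forever.

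## 2.2 Succinct Representations

Circuits have fan-in at most two. Their size is the number of gates, including input gates. A nondeterministic circuit has additional inputs, and accepts if some value of them makes the output 1.

**Definition 1.** *A time/element representation of a sequence is a pair $\langle C,N\rangle$, where $N$ is the length, $C$ is a circuit with $\ell\ge\log_2N$ inputs, and $C(t)$ encodes element number $t$ for $0\le t<N$. Its size is the size of $C$.*

By the *size* of a sequence we mean the least size of such a representation. We keep the word *length* for the number of elements. For plans this is the time/action representation. For LTL it is the time/state representation, and the size of a model is the sum of the sizes of its initial part and period.

A sequence without repetitions also has a *next state representation*. It consists of the first element, the length, and a circuit that maps each element to the following one.

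**Definition 2.** *In the following problems $k$ is given in binary.*

- **PLAN:** *does a given POLYPLAN instance have a plan of size at most $k$?*
- **LTL-TS:** *does a given formula have a model of size at most $k$?*
- **LTL-SS:** *does a given formula have a model whose initial part and period have next state representations with circuits of total size at most $k$?*

Our reductions leave a large gap between positive and negative instances. They therefore also apply if size is measured in bits, or includes the size of the instance.

## 2.3 Known Results

Reductions are polynomial-time many-one unless stated otherwise. The class AEXP(poly) goes back to Berman [Ber80]. Its languages are those defined by a condition

$$Q_ay_a\cdots Q_1y_1\;.\;R(x,y_a,\dots,y_1). \tag{1}$$

Here $a$ is polynomial in $|x|$, each $Q_j$ is $\exists$ or $\forall$, each $y_j$ has $S=2^{\mathrm{poly}(|x|)}$ bits, and $R$ is decidable in time polynomial in the total length of its arguments.

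We use three published results. The first rests on Barrington's theorem [Bar89].

**Fact 1** ([CF91]; see also [HLS+93]). *For every $A\in\mathrm{PSPACE}$ there are a polynomial $p$ and a polynomial-time function $g$, whose values are permutations of five points, such that $y\in A$ if and only if the product $g(y,0)\,g(y,1)\cdots g(y,2^{p(|y|)}-1)$ is not the identity.*

**Fact 2** ([GS99]). *Given $n$ distinct pairs in $\mathbb F_q^2$ and integers $m\geq1$ and $t>\sqrt{mn}$, all polynomials of degree at most $m$ whose graphs contain at least $t$ of the pairs can be listed by a circuit of size polynomial in $n$, $m$ and $q$.*

**Fact 3** ([SM73]). *For every PSPACE predicate $P(x,z)$, given $x$ and the length of $z$ in unary, one can construct in polynomial time a prenex QBF with free variables $z$ that is equivalent to $P(x,z)$.*

# 3 Succinct Sequences

This section contains the part of the reductions that is common to planning and LTL.

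## 3.1 Enumerators

Let $K=2^r$. A *row* is a string of $K$ bits. Bit 0 is its *end bit*, and bits $1,\dots,c$ are its *output*, for a specified $c$.

A *round* is a sequence of rows $w^0,\dots,w^T$ such that $w^0$ is all zeros and $w^T$ is the only row with end bit 1. The output of the round is the sequence of the outputs of $w^1,\dots,w^T$.

**Definition 3.** *An enumerator of width $K$ is a list of $K$ clauses, of three literals each, over the bits of two rows $w,w'$. It is given by a circuit that maps $i\in\{0,1\}^r$ to clause $i$. A round respects a clause if every pair $(w^t,w^{t+1})$ satisfies it. A round is correct if it respects all clauses.*

**Lemma 1.** *Fix a polynomial-time function $g$. Suppose we are given a string $x$, positive integers $S,p$ in binary, and $c$ in unary, such that $g(x,1^S,t)$ has $c$ bits for all $t\in\{0,1\}^p$. One can construct in polynomial time an enumerator whose width $K$ is at least $|x|+c+S+p$ and polynomial in this number, such that:*

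1. *every correct round has $2^p+1$ rows, and its output is $g(x,1^S,0),\dots,g(x,1^S,2^p-1)$;*
2. *some correct round has size $O(K)$;*
3. *every clause contains a literal on a bit $w'_j$ with $j>c$.*

*Proof.* Take the tableau circuit of a Turing machine for $g$, with $x$ and $1^S$ fixed and $t$ as input. Add a ripple-carry circuit for $t+1 \bmod 2^p$. The number of gates is polynomial in $|x|+S+p$. The type and predecessors of a gate can be computed from its number in time polynomial in $|x|+\log(S+p)$.

Assign to every gate, including the inputs, a position greater than $c$. The clauses state that:

- each non-input gate has in $w'$ the value determined by its predecessors in $w'$;
- the end bit of $w'$ equals the final carry, and the output of $w'$ equals the output gates of $g$;
- the input $t$ in $w'$ equals the value of the gates for $t+1$ in $w$.

Each gate, and each equality between bits, takes at most four clauses. All of them satisfy item 3. Choose $K$ large enough for the positions and the clauses, and repeat a clause to fill the list.

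Since $w^0$ is zero, row $w^1$ of a correct round has input 0. By induction, $w^{t+1}$ contains the evaluation of the circuit on $t$. The final carry is first 1 at $t=2^p-1$. This proves item 1. For item 2, a circuit returns zero on input 0, and otherwise subtracts 1 and evaluates the gates. □

## 3.2 Secrets

A *secret* is a function $\sigma:\{0,1\}^\lambda\to\{0,1\}^r$. We read its values as numbers of clauses.

**Definition 4.** *An eliminator for $\sigma$ is a nondeterministic circuit with inputs $(z,i)$ that, for every $z$, accepts $(z,i)$ for at least one $i$ and does not accept $(z,\sigma(z))$.*

An eliminator only has to discard one of $K$ possible values. The next lemma shows that this can be as hard as deciding a given language. We write $f_m$ for the characteristic function of a language $f$ on strings of length $m$.

**Lemma 2.** *For every $f\in\mathrm{PSPACE}$ there are secrets $\sigma_{m,r}$, with $\lambda$ polynomial in $m+r$ and computable uniformly in space polynomial in $m+r$, with the following property. If $\sigma_{m,r}$ has an eliminator of size $s$, then $f_m$ has a nondeterministic circuit of size polynomial in $s$, $m$ and $K=2^r$.*

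*Proof.* Let $q=2^b$ be the least power of two greater than $mK^4$. Identify $\mathbb F=\mathbb F_q$ with $\mathbb F_2^b$. Let $P:\mathbb F^m\to\mathbb F$ be the multilinear polynomial that agrees with $f_m$ on $\{0,1\}^m$. It is computable in polynomial space by summing its interpolation formula. An argument of the secret is a pair $z=(x,A)$, where $x\in\mathbb F^m$ and $A$ is an $r\times b$ matrix over $\mathbb F_2$. Define

$$\sigma_{m,r}(x,A)=A\,P(x).$$

Suppose an eliminator is given. Call $y\in\mathbb F$ *excluded at $x$* if the eliminator accepts $((x,A),Ay)$ for some $A$. Let $L(x)$ be the set of values not excluded at $x$. Then $P(x)\in L(x)$, and exclusion can be verified nondeterministically.

*The lists are small.* We claim that $|L(x)|<K^2$. Suppose not, and choose a uniformly random affine map from $\mathbb F_2^b$ to $\mathbb F_2^r$. Its values are uniform and pairwise independent. By Chebyshev's inequality, a fixed vector is missing from the image of $L(x)$ with probability at most $(K-1)/|L(x)|<1/K$. Hence some affine map sends $L(x)$ onto $\mathbb F_2^r$, and so does its linear part $A$. The eliminator accepts $((x,A),i)$ for some $i$, and $i=Ay$ for some $y\in L(x)$. This $y$ is excluded, a contradiction.

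*Few polynomials fit the lists on a line.* For $x,v\in\mathbb F^m$, let $G(x,v)$ be the set of univariate polynomials $h$ of degree at most $m$ such that $h(\tau)\in L(x+\tau v)$ for all $\tau\in\mathbb F$. Among any $K^2$ or fewer distinct polynomials of degree at most $m$, two take the same value at fewer than $mK^4/2$ points in total. If $G(x,v)$ had $K^2$ elements, they would take distinct values at some $\tau$, contradicting the bound on the lists. Thus $|G(x,v)|<K^2$, and its elements take distinct values at at least half of the nonzero $\alpha\in\mathbb F$.

Call a point $a\in\mathbb F^m$ *good for $x$* if the elements of $G(x,a-x)$ take distinct values at 1. For uniform $v$ and uniform $\alpha\ne0$, the point $a=x+\alpha v$ is uniform. Moreover, $G(x,\alpha v)$ consists of the polynomials $h(\alpha\tau)$ with $h\in G(x,v)$. So a uniform point is good for $x$ with probability at least $1/2$. By a union bound, there are $m+1$ points such that every $x\in\{0,1\}^m$ has a good one among them.

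*The circuit.* Wire in these points and the values of $P$ at them. On input $x\in\{0,1\}^m$, the circuit does the following.

1. It guesses one of the points, $a$.
2. For each $\tau\in\mathbb F$, it guesses a set $L_\tau$ of fewer than $K^2$ values, and verifies that every other value is excluded at $x+\tau(a-x)$.
3. It lists all $h$ of degree at most $m$ with $h(\tau)\in L_\tau$ for every $\tau$. Fact 2 applies because $q>\sqrt{mqK^2}$.
4. It accepts if every listed $h$ with $h(1)=P(a)$ has $h(0)=1$.

Whenever step 2 succeeds, the polynomial $P(x+\tau(a-x))$ is listed. Acceptance therefore implies $f_m(x)=1$. Conversely, if $f_m(x)=1$, the circuit accepts by guessing a good $a$ and $L_\tau=L(x+\tau(a-x))$. It uses $q^2$ copies of the eliminator and polynomially many other gates. □

## 3.3 Transcripts

**Definition 5.** *A transcript consists of one round for each $z\in\{0,1\}^\lambda$, in increasing order of $z$. We view it as a single sequence of labelled rows $(z,w)$. It passes $\sigma$ if, for every $z$, round $z$ respects clause $\sigma(z)$.*

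The rounds of a transcript may differ from each other, and there is no bound on their length.

**Theorem 1.** *Fix $f\in\mathrm{PSPACE}$. Take an enumerator of width $K=2^r$ from Lemma 1, and the secret $\sigma=\sigma_{m,r}$ from Lemma 2.*

1. *Some transcript of size polynomial in $K$ and $m$ has only correct rounds, and hence passes $\sigma$.*
2. *If a transcript of size $s$ passes $\sigma$ and has no correct round, then $f_m$ has a nondeterministic circuit of size polynomial in $s$, $K$ and $m$.*

*Proof.* For item 1, repeat the round of Lemma 1(2). The label and the number of the row are the quotient and remainder of the time point divided by $2^p+1$.

For item 2, let $\langle C,N\rangle$ represent the transcript. Consider the circuit that, on input $(z,i)$, guesses $t<N-1$ and accepts if $C(t)$ and $C(t+1)$ both have label $z$ and their rows falsify clause $i$. The guess has at most $s$ bits, so the size is polynomial in $s$, $K$ and $\lambda$. Since round $z$ is not correct, some $(z,i)$ is accepted. Since it respects clause $\sigma(z)$, the pair $(z,\sigma(z))$ is not accepted. This is an eliminator, and Lemma 2 applies. □

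# 4 Planning

## 4.1 Transcripts that Are Plans

In this section $c=7$. The output of a row is read as a permutation of five points, with the unused codes denoting the identity. A round is *accepting* if the product of its outputs is not the identity.

Fix a machine that computes $\sigma_{m,r}$ in polynomial space. It halts within $2^u$ steps, for some $u$ polynomial in $m+r$. A binary string *spells* a transcript if it is obtained by replacing each labelled row $(z,w)$ by a *segment* made of $2^u$ arbitrary bits, then $z$, then $w$.

**Lemma 3.** *Given an enumerator from Lemma 1 and $m$ in unary, one can construct in polynomial time a POLYPLAN instance with two actions, 0 and 1. Its plans are exactly the strings that spell a transcript that passes $\sigma_{m,r}$ and has only accepting rounds. The instance always has a plan.*

*Proof.* There are a goal state and a dead state. Both actions lead from either of them to the dead state. Every other state records:

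- the current label $z$, the position in the segment, and whether the row is the first of its round;
- a configuration of the machine for $\sigma$;
- the bits at the three positions mentioned in clause $\sigma(z)$, for the current and the previous row;
- the end bit and output of the current row, and the product of the earlier outputs of the round.

This takes polynomially many variables. The initial state is the start of the first segment of round 0.

In the first $2^u$ steps of a segment, both actions advance the computation of $\sigma(z)$, which idles once it has halted. In the next $\lambda$ steps the actions must equal the bits of $z$. In the last $K$ steps they are read as the bits of a row, which must be zero if the row is the first of its round. At the end of any other row, clause $\sigma(z)$ is tested on the recorded bits and the product is updated.

If the end bit is 1, the product must differ from the identity. The instance then starts round $z+1$, or enters the goal state if $z$ was the last label. Any failed requirement leads to the dead state. Each step is computed by a circuit that can be constructed in polynomial time, and the plans are as claimed.

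To obtain a plan, use two rows in each round. The second has end bit 1 and an output different from the identity. It can be made to satisfy clause $\sigma(z)$ by Lemma 1(3). □

All segments have the same length. A circuit for a transcript therefore gives a circuit for a string that spells it, by dividing the time point by this length. Conversely, $\lambda+K$ copies of a circuit for the string compute a labelled row from its number. In both directions the new size is polynomial in the old size, $K$ and $m$. Theorem 1 now gives the following.

**Corollary 1.** *There is a constant $e$, depending only on $f$, such that the instance of Lemma 3 has these properties.*

1. *If the correct rounds are accepting, there is a plan of size at most $(Km)^e$.*
2. *If a plan of size $s$ spells no correct round, then $f_m$ has a nondeterministic circuit of size at most $(sKm)^e$.*

## 4.2 Length Matters

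The first consequence is that succinctness can force a plan to be far longer than the number of states.

**Theorem 2.** *Assume H, and fix $\gamma\ge1$. For all large $n$ there is a POLYPLAN instance of size polynomial in $n$ that has a plan of size $2^{O(n)}$, and in which every plan of size at most $2^{n^\gamma}$ has length at least $2^{2^n}$.*

*Proof.* Apply Lemma 1 with $x$ empty, $S=1$ and $p=2^n$. Let $g$ be a transposition for $t=0$ and the identity otherwise. Then $n\le r=O(n)$, and correct rounds are accepting. Use the language $f$ of H, and let $m=\lceil r^{(\gamma+1)/\varepsilon}\rceil$.

Corollary 1(1) gives a plan of size $2^{O(n)}$. A plan shorter than $2^{2^n}$ spells no correct round. If its size were at most $2^{n^\gamma}$, then $f_m$ would have a nondeterministic circuit of size $2^{O(r^\gamma)}<2^{m^\varepsilon}$. □

## 4.3 Complexity: Binary Notation

**Theorem 3.** *PLAN is in EXPSPACE. Under H it is EXPSPACE-complete, even for solvable instances with two actions. Moreover, under H and for every fixed $\gamma\ge1$, it is EXPSPACE-hard to distinguish instances that have a plan of size at most $k$ from those that have no plan of size at most $2^{(\log_2k)^\gamma}$.*

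*Proof.* For membership, try every pair $\langle C,N\rangle$ of size at most $k$, and execute it while storing only the time point and the state. The space is polynomial in $k$ and the size of the instance.

For hardness, let a machine decide a language $L$ in space $S=2^{n^d}$, where $n=|x|$ and $d\geq1$. The set of pairs $(x,1^S)$ such that the machine accepts $x$ within space $S$ is in PSPACE. Take $g$ and $p$ from Fact 1 for this set, and apply Lemma 1. This takes time polynomial in $n$, and $r$ lies between $n$ and a polynomial in $n$. The correct rounds are accepting if and only if $x\in L$.

Use the language $f$ of H and $m=\lceil r^{(\gamma+1)/\varepsilon}\rceil$. Output the instance of Lemma 3 and the bound $k=(Km)^e$. Note that $\log k=O(r)$.

If $x\in L$, there is a plan of size at most $k$ by Corollary 1(1). If $x\notin L$, no plan spells a correct round, because all rounds of a plan are accepting. A plan of size at most $2^{(\log_2 k)^\gamma}$ would then give a nondeterministic circuit of size $2^{O(r^\gamma)}$ for $f_m$. This contradicts H for large $n$. The finitely many remaining inputs are handled by a table. □

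The next theorem shows that a circuit lower bound is unavoidable.

**Theorem 4.** *If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then PLAN is in PSPACE. If PLAN is EXPSPACE-hard, then for some $\delta>0$ some language in PSPACE requires circuits of size greater than $2^{m^\delta}$ for infinitely many $m$.*

*Proof.* Consider the algorithm that first tests solvability, then tries representations in order of size until it finds a plan, and compares that size with $k$. Its space is polynomial in the input length $n$ and the least size of a plan.

A solvable instance has a canonical plan, which always takes the first action that decreases the distance to the goal. Its length is less than $2^n$. Distances can be computed in polynomial space, so the bits of its $t$-th action, given the instance and $t$, form a language in PSPACE. Circuits for this language give representations of the plan.

If these circuits have polynomial size, the algorithm runs in polynomial space. If the lower bound in the second statement fails, the algorithm runs in space $O(2^{n^\delta})$ for every $\delta>0$. Every language that reduces to PLAN is then decidable in space $O(2^n)$. By the space hierarchy theorem, PLAN is not EXPSPACE-hard. □

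To exclude membership in PSPACE, much less than H is needed.

**Theorem 5.** *If PLAN is in PSPACE, then $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses.*

*Proof.* Suppose that PLAN is decidable in space $O(n^a)$, with $a\geq1$, and that $f\in\mathrm{PSPACE}\setminus\mathrm{NP/poly}$. Let $A\in\mathrm{PSPACE}$ be the set of pairs $(x,1^S)$ such that $x$ has the form $\langle M\rangle10^j$ and the machine $M$ accepts $x$ within space $S$.

For a constant $b$, apply the construction of Theorem 3 to $A$ and this $f$, with $S=n^b$ and $m=n=|x|$. It runs in time polynomial in $n+\log S$. This time is $O(n^d)$ for a constant $d$ that does not depend on $b$.

The numbers $K$ and $k$ are polynomial in $n$. By Corollary 1, the construction is a correct reduction at length $n$ whenever the nondeterministic circuit size of $f_n$ exceeds a certain polynomial, which depends on $b$. This happens for infinitely many $n$.

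Take $b>ad$. Let $D$ be the machine that performs the construction, solves PLAN, and returns the opposite answer. It uses space $O(n^{ad})$. For large $n$ and $x=\langle D\rangle10^j$ of length $n$, it therefore accepts $x$ if and only if $(x,1^{n^b})\in A$. At a length where the reduction is correct, it accepts $x$ if and only if $(x,1^{n^b})\notin A$. This is a contradiction.

The collapse follows from $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [Yap83]. □

## 4.4 Complexity: Explicit State Spaces

The hypothesis served only to fit an unpredictable table into a small instance. If the instance lists all its states and transitions, the table can be chosen at random.

**Theorem 6.** *For instances given by a transition table on $V$ states, PLAN is PSPACE-complete under randomized polynomial-time many-one reductions. For every fixed $0<\delta<1/2$, it is PSPACE-hard under these reductions to distinguish instances with a plan of size at most $V^\delta$ from solvable instances with no plan of size at most $V^{1-\delta}$. Two actions suffice.*

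*Proof.* A solvable instance has a plan of length less than $V$, and hence of polynomial size. The algorithm of Theorem 4 gives membership.

For a language in PSPACE, Fact 1 and Lemma 1 give an enumerator of polynomial width $K$ whose correct rounds are accepting exactly on the positive inputs. Let $2^\lambda=K^a$ for a constant $a$, and choose $\sigma$ uniformly at random. Use the instance of Lemma 3, but wire $\sigma$ into the transitions and omit the steps that compute it. A state is then a label, a position, and a constant number of bits. Thus $K^a\le V=O(K^{a+1})$.

On a positive input there is a plan of size at most $K^{e}$ for large $K$, where $e$ does not depend on $a$.

On a negative input, fix a representation of size at most $s=K^{a-2}$. It can describe a plan only if it spells a transcript with no correct round. That transcript does not depend on $\sigma$, and each of its rounds violates some clause. It therefore passes $\sigma$ with probability at most

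$$(1-1/K)^{K^a}\le\exp(-K^{a-1}).$$

There are $2^{O(s\log s)}$ representations of size at most $s$. With probability $1-o(1)$, none of them describes a plan. Taking $a$ large gives the stated gap. □

# 5 Linear Temporal Logic

A time/state circuit outputs all the variables of an LTL model. The secret therefore cannot be stored in variables, as it was for planning. We keep it in the truth values of subformulae, which the circuit does not have to produce.

## 5.1 Transcripts that Are LTL Models

Liberatore [Lib05, Lemma 3] showed that a formula can evaluate a QBF on a model that merely counts; see also [MS03] for compressed paths. We need the following variant, and use it at two different scales.

Let $Y_a,\dots,Y_1$ be finite nonempty ordered sets. Suppose that some positions of a model are indexed, in lexicographic order, by the tuples $(y_a,\dots,y_1)$ of their product. A *$j$-block* is the set of indexed positions with given values of $y_a,\dots,y_{j+1}$. A 0-block is a single position.

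**Lemma 4.** *Suppose that, in the interval from the first to the last indexed position, the formulae $\mathit{first}_j$ and $\mathit{last}_j$ hold exactly at the first and last positions of the $j$-blocks. Suppose that $\psi_0$ holds at the position indexed by $y$ if and only if $R(y)$. Define*

$$\psi_j=\begin{cases}\neg\mathit{last}_j\ \mathbf U\ (\mathit{first}_{j-1}\wedge\psi_{j-1})&\text{if }Q_j=\exists,\\ \neg\big(\neg\mathit{last}_j\ \mathbf U\ (\mathit{first}_{j-1}\wedge\neg\psi_{j-1})\big)&\text{if }Q_j=\forall.\end{cases}$$

*Then $\psi_a$ holds at the first indexed position if and only if $Q_ay_a\cdots Q_1y_1\,.\,R(y)$.*

*Proof.* We show by induction that, at the first position of a $j$-block, $\psi_j$ has the value of $Q_jy_j\cdots Q_1y_1\,.\,R(y)$. Evaluated there, $\neg\mathit{last}_j\,\mathbf U\,\beta$ says that $\beta$ holds somewhere between the first and last positions of the block, both included. In this interval $\mathit{first}_{j-1}$ selects the first position of one $(j-1)$-block for each value of $y_j$. □

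Each $\psi_{j-1}$ occurs once in $\psi_j$, so the formula grows additively.

Fix an enumerator and a secret $\sigma=\sigma_{m,r}$. Clause $\sigma(z)$ is described by $3(r+2)$ bits: for each literal, a position, a sign, and the choice between $w$ and $w'$. By Fact 3, each of these bits is given by a QBF with free variables $z$. We pad these QBFs so that all quantify the same variables $v_\nu,\dots,v_1$ in this order, with $\nu\ge r$.

The variables of the LTL formula are a counter $(h,v_\nu,\dots,v_1)$ with $h$ most significant, a label $z$, a data bit $d$, and three flags $\mathit{new},\mathit{end},\mathit{done}$. Let $\mathit{start}$ say that the counter is zero. A *segment* is one full cycle of the counter. It *spells* the labelled row made of $z$ and the first $K$ values of $d$.

**Lemma 5.** *Given an enumerator and $m$ in unary, one can construct in polynomial time an LTL formula $\Phi$ with the following properties. In each model, the segments where $\mathit{done}$ is false form a finite prefix and spell a transcript that passes $\sigma$. Every transcript that passes $\sigma$ is spelled by some model. In both directions, the size of the resulting object is polynomial in the size of the given one, $K$ and $|\Phi|$.*

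*Proof.* The first conjunct of $\Phi$ imposes the format.

- Initially the counter and $z$ are zero, $\mathit{new}$ is true, and $\mathit{done}$ is false.
- The counter increases cyclically. The label and flags are constant in each segment. The flag $\mathit{done}$ eventually becomes true, and stays true once it is.
- In a segment that is not done, $\mathit{end}$ equals the first value of $d$. If $\mathit{new}$ holds in it, then $d$ is false throughout.
- Consider a segment that is not done. If $\mathit{end}$ is false, the next segment has the same label and is neither new nor done. If $\mathit{end}$ is true and $z$ is not the last label, the next has label $z+1$ and is new and not done. Otherwise the next is done.

Equality and increment have Boolean formulae of polynomial size, so this conjunct has polynomial size. It forces the segments before $\mathit{done}$ to spell a transcript.

We next obtain the secret. In the second half of a segment, where $h$ is true, the variables $v_\nu,\dots,v_1$ run through all their values while $z$ is constant. For each bit of the description of clause $\sigma(z)$, apply Lemma 4 to its QBF on this half. Here $\psi_0$ is the matrix, $\mathit{first}_j=\bigwedge_{i\le j}\neg v_i$, and $\mathit{last}_j=\bigwedge_{i\le j}v_i$. If $B$ is the resulting formula, then

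$$\neg h\ \mathbf U\ (h\wedge B)$$

has the value of that bit at every position in the first half of the segment.

For each literal $i=1,2,3$ we thus have three formulae of polynomial size, with the following meanings in the first half:

- $\mathit{sel}_i$: the counter equals the position of the literal;
- $\mathit{sign}_i$: the literal is positive;
- $\mathit{next}_i$: the literal refers to $w'$.

Define

$$\mathit{val}_i=\neg h\ \mathbf U\ \big(\neg h\wedge\mathit{sel}_i\wedge(d\equiv\mathit{sign}_i)\big),\qquad \mathbf N\alpha=\mathbf X\big(\neg\mathit{start}\ \mathbf U\ (\mathit{start}\wedge\alpha)\big).$$

At the start of a segment, $\mathit{val}_i$ evaluates the literal on the current row, and $\mathbf N\alpha$ evaluates $\alpha$ at the start of the next segment. The second conjunct of $\Phi$ is

$$\mathbf G\Big(\mathit{start}\wedge\neg\mathit{done}\wedge\neg\mathit{end}\ \to\ \bigvee_{i=1}^3\big((\neg\mathit{next}_i\wedge\mathit{val}_i)\vee(\mathit{next}_i\wedge\mathbf N\,\mathit{val}_i)\big)\Big).$$

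When its premise holds, the next segment has the same label, and therefore the same secret. So this conjunct says exactly that the transcript passes $\sigma$.

Given a circuit for a transcript, a state of the model is computed from the number of its segment and its offset. The flag $\mathit{new}$ holds in segment 0 and after each row with end bit 1. For the period we take one segment in which $\mathit{done}$ is true and all other variables outside the counter are false.

Conversely, every state in the period of a model satisfies $\mathit{done}$. The transcript therefore lies in the initial part, and $K$ copies of the circuit for that part compute a labelled row from its number. □

## 5.2 Complexity: The Time/State Representation

**Theorem 7.** *LTL-TS is in AEXP(poly). Under H it is AEXP(poly)-complete. Moreover, under H and for every fixed $\gamma\ge1$, it is AEXP(poly)-hard to distinguish formulae that have a model of size at most $k$ from those that have no model of size at most $2^{(\log_2k)^\gamma}$.*

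*Proof.* For membership, guess the two representations, of lengths $N_1$ and $N_2$. Positions can be reduced to numbers below $N_1+N_2$, which have $O(k)$ bits. Evaluate the formula from the top down. For $\alpha\,\mathbf U\,\beta$, guess an offset below $N_1+N_2$, and then check universally either $\beta$ at that offset or $\alpha$ at a smaller one. Negation exchanges the two kinds of choice, and the other operators are treated in the same way. Each level of the formula costs time polynomial in $k$ and the input length, and a constant number of alternations.

For hardness, take a language defined by (1), with $a\geq1$ and $S\ge2^{|x|}$. Let $p=aS$, and read $t\in\{0,1\}^p$ as $(y_a,\dots,y_1)$. Let $g(x,1^S,t)$ consist of the following $c=2a+3$ bits: the value of $R(x,t)$ and, for each $j=0,\dots,a$, whether the lowest $jS$ bits of $t$ are all 0 and whether they are all 1. Take the enumerator of Lemma 1 for $g$.

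Output bit $i$ of a row is expressed at the start of its segment by $\mathit{start}\wedge\mathbf X^id$. In a correct round, index the start of row $t+1$ by $t$. The formulae for the output bits are then the formulae $\psi_0$, $\mathit{first}_j$ and $\mathit{last}_j$ required by Lemma 4. The resulting $\psi_a$ has size polynomial in $|x|$. At the start of row 1 of a correct round, it holds if and only if (1) is true.

Use the language $f$ of H and $m=\lceil r^{(\gamma+1)/\varepsilon}\rceil$. Output the formula

$$\Phi\ \wedge\ \mathbf G\big(\mathit{start}\wedge\mathit{new}\wedge\neg\mathit{done}\to\mathbf N\,\psi_a\big)$$

and the bound $k=(Km)^e$, for a sufficiently large constant $e$.

If (1) is true, Theorem 1(1) and Lemma 5 give a model of size at most $k$. If (1) is false, the transcript of any model passes $\sigma$ and has no correct round, since a correct round would falsify the last conjunct. By Lemma 5 and Theorem 1(2), a model of size at most $2^{(\log_2 k)^\gamma}$ gives a nondeterministic circuit of size $2^{O(r^\gamma)}$ for $f_m$. This contradicts H for all but finitely many inputs. □

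The theorem is unchanged if the initial part and period must be the shortest ones for the model, as in [Lib05]. The models built above satisfy this condition, and it can be checked with a constant number of further alternations.

Taking $a=1$, $S=2^n$ and $R$ always true gives the analogue of Theorem 2.

**Corollary 2.** *Assume H, and fix $\gamma\ge1$. For all large $n$ there is an LTL formula of size polynomial in $n$ that has a model of size $2^{O(n)}$, and whose models of size at most $2^{n^\gamma}$ all have an initial part of length at least $2^{2^n}$.*

*Proof.* The small model exists as in Theorem 7. By Theorem 1(2), a model of size at most $2^{n^\gamma}$ contains a correct round, which has $2^{2^n}+1$ rows. □

## 5.3 Complexity: The Next State Representation

A next state representation exists only if the initial part and the period have no repetitions. This requirement alone makes the problem hard. The reduction follows the pattern used for disjoint paths in directed graphs [FHW80].

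**Theorem 8.** *LTL-SS is NEXP-complete.*

*Proof.* A sequence of states without repetitions has at most exponential length. For membership, guess the representations, expand them, and check the formula.

For hardness we reduce from succinct 3SAT, which is NEXP-complete [PY86]. The instance has $K=2^n$ variables $x_i$ and $K$ clauses, and a circuit maps $j$ to clause $j$. Consider nodes $a_i$ and $c_j$ for $0\le i,j\le K$, and nodes $b_{i,\beta,j}$ for $0\le i,j<K$ and $\beta\in\{0,1\}$. There are two sets of edges.

- $E_1$ contains the paths $a_i\to b_{i,\beta,0}\to\cdots\to b_{i,\beta,K-1}\to a_{i+1}$ and the edge $a_K\to c_0$.
- $E_2$ contains the paths $c_j\to b_{i,\beta,j}\to c_{j+1}$ such that setting $x_i=1-\beta$ satisfies clause $j$, and the loop $c_K\to c_K$.

A state encodes a node, with unused fields zero, together with the values of the gates of the clause circuit on the low $n$ bits of its field $j$. A Boolean formula $\mathit{valid}$ of polynomial size expresses this, and each node corresponds to exactly one valid state. Membership of a step in $E_1$ or $E_2$ is a polynomial-size Boolean combination of the variables and their next values. Take the formula

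$$\mathit{at}(a_0)\wedge\mathbf G\,\mathit{valid}\wedge\big(E_1\ \mathbf U\ (\mathit{at}(c_0)\wedge\mathbf G\,E_2)\big).$$

Let $k$ be an exponential bound that suffices for any two functions from states to states.

A model first chooses a value $\beta_i$ for each $i$, and visits all the nodes $b_{i,\beta_i,j}$. It then visits one node $b_{i,\beta,j}$ for each clause $j$, and stays in $c_K$. Only $c_K$ occurs infinitely often, so all other visits belong to the initial part.

The node chosen for clause $j$ is a repetition unless $\beta=1-\beta_i$, in which case $x_i=\beta_i$ satisfies the clause. Hence the choices can avoid all repetitions if and only if the assignment $x_i=\beta_i$ satisfies every clause. □

Theorem 27 of [Lib05] states that the LTL problem with a binary bound is in P if P = PSPACE. Its proof applies to the time/state representation only, since the model it produces may repeat states. By Theorem 8, LTL-SS is unconditionally outside P.

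Two questions remain. Theorems 3 and 5 involve nondeterministic circuits while Theorem 4 involves deterministic ones, and we do not know whether this difference can be removed. We also do not determine the complexity of time/state plans with repeated states. There the circuit outputs the whole state and no formula is evaluated over it, so our construction has no place to keep a secret.
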